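# Entropy testing for quantum states: conditional independence is nearly as hard as tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many copies of a quantum state are needed to test a hypothesis about its entropies. The main result concerns conditional independence. Given a state on two qubits $A,C$ and a $k$-dimensional system $B$, a tester must decide whether $I(A:C\mid B)=0$ or $I(A:C\mid B)\ge\varepsilon$, using arbitrary collective measurements. For large $k$, and every $\varepsilon$ bounded away from the maximum value $2\log 2$, we prove that $k^2e^{-O(\sqrt{\log k})}/\varepsilon$ copies are necessary and that $\tilde O(k^2/\varepsilon)$ suffice. Full tomography is therefore nearly optimal, whereas the classical problem is polynomially easier than learning.

Testing against a known reference state remains cheap. Von Neumann entropy identity testing takes $\tilde\Theta(k/\varepsilon+1/\varepsilon^2)$ copies for small $\varepsilon$. Identity testing of $n$-qubit quantum Bayesian networks of in-degree $d$ and unknown graph can be done with $\tilde O(2^dn/\varepsilon^2)$ copies. In contrast, testing whether such a network fits a given graph can require $4^{d-O(\sqrt d)}$ copies at constant accuracy. All bounds concern copies, not running time.

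## 1 Introduction

Many structural properties of a system are equalities between entropies. A central example is conditional independence, which is the vanishing of the conditional mutual information

$$I(A:C\mid B)=S(AB)+S(BC)-S(B)-S(ABC).$$

For quantum states, $S$ is the von Neumann entropy, and this quantity is nonnegative by strong subadditivity [LR73]. The states on which it vanishes are the *quantum Markov chains* [HJPW04]. They underlie recovery maps [FR15] and quantum graphical models [LP08].

*Estimating* an entropy costs nearly as much as learning the whole system. In dimension $k$ and at constant accuracy, it takes $\Theta(k/\log k)$ classical samples [WY16], or nearly $k^2$ quantum copies [FOW26, Wan26].

Classically, *testing* avoids this cost. Canonne and Yang [CY24] showed that about $\sqrt k$ samples detect an entropy gap from a known distribution, and they used this to test Bayesian networks. Conditional independence of two bits given a $k$-valued variable can be tested with $\Theta(k^{6/7})$ samples at constant accuracy [CDKS18]. The conclusion of [CY24] proposes entropy testing as a route to such mutual information tests. We ask whether these savings extend to quantum states.

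> **Quantum conditional independence testing:** Given $\varepsilon>0$ and copies of an unknown state $\rho_{ABC}$, where $A,C$ are qubits and $\dim B=k$, how many copies are needed to distinguish $I(A:C\mid B)=0$ from $I(A:C\mid B)\ge\varepsilon$ with probability at least $2/3$?

Our main result rules out any polynomial saving in $k$ over tomography.

**Theorem 1.1.** *Quantum conditional independence testing can be done with $O\big(\frac{k^2}{\varepsilon}\log\frac{4k}{\varepsilon}\log\frac4\varepsilon\big)$ copies. Conversely, there is an absolute constant $c_1$ such that, for every $\varepsilon_0<2\log2$, every $k$ sufficiently large in terms of $\varepsilon_0$, and every $0<\varepsilon\le\varepsilon_0$, it requires at least*

$$\frac{k^2}{\varepsilon}\,e^{-c_1\sqrt{\log k}}$$

*copies. For $\varepsilon_0<\log 2$, the lower bound holds even if $A$ and $C$ are promised to be classical bits.*

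The constants $2\log2$ and $\log 2$ are the largest possible values of $I(A:C\mid B)$ in the two settings. Thus $k^{1.99}$ copies cannot even separate exact conditional independence from almost maximal conditional dependence.

When the null hypothesis is a single known state, the quadratic saving of [CY24] does carry over.

**Theorem 1.2.** *Let $k\ge2$ and let $\varepsilon>0$ be at most a small absolute constant. Given a description of a $k$-dimensional state $\sigma$, one can distinguish $\rho=\sigma$ from $|S(\rho)-S(\sigma)|\ge\varepsilon$ with $O\big(k\log(k/\varepsilon)/\varepsilon+\log^2(k/\varepsilon)/\varepsilon^2\big)$ copies of $\rho$. For the worst $\sigma$, $\Omega(k/\varepsilon+\log^2k/\varepsilon^2)$ copies are necessary.*

**Application: Testing quantum Bayesian networks.** A degree-$d$ quantum Bayes net is a state satisfying the conditional independences of a directed acyclic graph (DAG) of in-degree at most $d$. The same contrast appears for these states.

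**Theorem 1.3** (Informal; see Theorems 3.2 and 3.4). *Let $\rho$ be a degree-$d$ quantum Bayes net on $n>d$ qubits, with unknown graph. Testing whether $\rho$ equals a known state or is $\varepsilon$-far from it in trace distance can be done with $\tilde O(2^dn/\varepsilon^2)$ copies. For some known degree-$d$ DAG, testing whether $\rho$ is Markov with respect to it requires $4^{d-O(\sqrt d)}$ copies at constant accuracy.*

### 1.1 Related work

Classical conditional independence testing is studied in [CDKS18, SST25]. Entropy identity testing was introduced in [CY24], and [CPSY26] treats two unknown distributions. Both papers apply entropy testing to Bayes nets, following [CDKS20, DP17].

At constant accuracy, quantum tomography takes about $k^2$ copies [HHJ+17], while testing equality of states takes $\Theta(k)$ [OW15, BOW19]. *Unconditional* quantum independence is also easier than tomography, since one can compare $\rho_{AC}$ with $\rho_A\otimes\rho_C$; see [BOW19, FO24, QCI26].

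Gao and Yu [GY22] study tomography and certification of quantum Markov chains, and [SST26] gives further certification and equivalence tests. Those results assume the Markov property. Gao and Yu also give a test for the property itself, which does not improve on tomography in $\dim B$. We know of no earlier lower bound for this test that is superlinear in $\dim B$ at constant accuracy.

The closest lower bounds are for estimating spectra and entropies, due to Fanizza, O'Donnell and Wadhwa [FOW26] and Wang [Wan26]. They do not imply Theorem 1.1, because one of our two hard families must satisfy the Markov condition exactly. The classical problem shows that this requirement can change the exponent.

The principle that matching moments forces indistinguishability is not ours. It is standard classically [Val11, WY16], and Lemma 2.4 is a version for several noncommuting matrices in the spirit of [FOW26, Wan26]. The new ingredient is the construction of the matched states in Lemmas 2.2 and 2.3.

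### 1.2 Techniques overview

**Testing conditional independence.** Suppose that $A$ and $C$ are bits. A classical distribution is conditionally independent exactly when $p_{00}p_{11}=p_{01}p_{10}$ for each value of $B$. Hence a nonnegative polynomial of degree four, $\sum_b(p_{00}p_{11}-p_{01}p_{10})^2$, vanishes precisely on the null hypothesis. Moment matching must therefore fail at degree four.

For quantum $B$, the four numbers become matrices, and the null hypothesis contains every positive tuple $M_{ac}=L_a\otimes R_c$. As the dimension grows, these tuples satisfy *no* polynomial identity. Indeed, a word in the $M_{ac}$ records both its sequence of $a$'s and its sequence of $c$'s.

We turn this into a statement about derivatives. At a suitable Markov chain $Q$, the map sending a tuple to its traces of words of length at most $t$ has a surjective derivative. A small perturbation of $Q$ can then absorb any small discrepancy in these moments.

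Next we add a strongly dependent component with very small eigenvalues. It carries almost all of the mass, but barely affects the moments of degree two or more. We cancel its effect by perturbing $Q$. Hiding a light signal behind heavy elements is a familiar classical device [Val11, CDKS18]. Here it works up to any degree.

**Testing against a reference.** Theorem 1.2 follows the plan of [CY24], which splits an entropy difference into a relative entropy and a linear term. For Bayes nets, local tests confine the candidates on each graph to a small ball. The reason is the strong subadditivity argument of Kim [Kim14]. One more test per graph then suffices, and the quantum OR argument of [HLM17] combines all tests on the same copies.

**Preliminaries and notation.** Logarithms are natural, $h$ is the binary entropy, and $\tilde O$ hides polylogarithmic factors. We write $\mathcal I(\rho)=I(A:C\mid B)_\rho$, and call $\rho$ *Markov* if $\mathcal I(\rho)=0$. If the states $\rho_j$ are supported on orthogonal subspaces of $B$, then

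$$\mathcal I\Big(\bigoplus_jp_j\rho_j\Big)=\sum_jp_j\,\mathcal I(\rho_j),\tag{1}$$

because the entropy of $(p_j)$ cancels among the four terms.

Let $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $d_{\rm F}=1-F$. Then $\sqrt{d_{\rm F}}$ is a metric and $d_{\rm F}\le d_{\rm tr}$. Both distances are nonincreasing under channels. Relative entropy is denoted $d_{\rm KL}$.

The *Holevo quantity* of a mixture $\omega=p\rho_1+(1-p)\rho_2$ is $\chi=S(\omega)-pS(\rho_1)-(1-p)S(\rho_2)$. It is nonnegative and does not increase under partial trace.

We use four published results about $k$-dimensional states, with $0<\delta\le 1/2$.

- **(F1)** [HHJ+17] With $O((k^2/\delta)\log(k/\delta))$ copies, one can output $\hat\rho$ such that $d_{\rm F}(\rho,\hat\rho)\le\delta$ with probability at least $0.9$.
- **(F2)** [BOW19] For known $\sigma$, $O(k/\delta)$ copies distinguish $\rho=\sigma$ from $d_{\rm F}(\rho,\sigma)>\delta$ with probability at least $0.9$.
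- **(F3)** [FO24] If $\sigma\succeq\alpha\mathbb 1$, then $d_{\rm KL}(\rho\|\sigma)\le4(2+\log(1/\alpha))\,d_{\rm F}(\rho,\sigma)$.
- **(F4)** [OW15] For even $k$ and $0<\theta\le1/2$, distinguishing $\mathbb 1/k$ from the states with $k/2$ eigenvalues equal to each of $(1\pm2\theta)/k$ requires $\Omega(k/\theta^2)$ copies.

## 2 Near-optimal quantum entropy testing

Sections 2.1 and 2.2 prove the two halves of Theorem 1.1. Section 2.3 proves Theorem 1.2.

### 2.1 An $\tilde O(k^2/\varepsilon)$ upper bound

We need a continuity bound at Markov states that is nearly linear in the infidelity. Its proof is in Appendix A.

**Lemma 2.1.** *Suppose $A$ is a qubit, $\sigma$ is Markov, and $x=1-F(\rho,\sigma)^2$. Then $\mathcal I(\rho)\le4x\log2+4h(x)$.*

*Proof of the upper bound in Theorem 1.1.* Choose $\delta=\Theta(\varepsilon/\log(4/\varepsilon))$ with $\delta\le1/16$ and $32\delta\log2+4h(8\delta)<\varepsilon$. Obtain $\hat\rho$ from (F1). Accept if and only if some Markov $\sigma$ has $d_{\rm F}(\hat\rho,\sigma)\le\delta$.

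Suppose tomography succeeds. If $\rho$ is Markov, the tester accepts. Conversely, if it accepts, then $d_{\rm F}(\rho,\sigma)\le4\delta$ for some Markov $\sigma$. Thus $x\le8\delta$, and Lemma 2.1 gives $\mathcal I(\rho)<\varepsilon$. □

### 2.2 A $k^2e^{-O(\sqrt{\log k})}/\varepsilon$ lower bound

We treat both settings at once. For qubits, let $\mathcal L=\{\mathbb 1,X,Y,Z\}$ be the Pauli matrices and let $I_*=2\log2$. For classical bits, let $\mathcal L=\{\mathbb 1,Z\}$ and $I_*=\log2$.

A *block of size $s$* is an operator on $A\otimes C\otimes\mathbb C^s$ of the form

$$M=\sum_{\alpha=(a,c)\in\mathcal L^2}a\otimes c\otimes M_\alpha,$$

where each $M_\alpha$ is a Hermitian $s\times s$ matrix. The factor $\mathbb C^s$ plays the role of $B$, and direct sums are taken in that factor. A block is *positive* if $M\succeq0$. For a nonzero positive block, write $\mathcal I(M)=\mathcal I(M/\operatorname{Tr}M)$.

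For a word $w=\alpha_1\cdots\alpha_j$ over $\mathcal L^2$, put $M_w=M_{\alpha_1}\cdots M_{\alpha_j}$. Given an integer $t\ge2$, the *moment vector* of $M$ is

$$\mu(M)=(\operatorname{Tr}M_w)_{1\le|w|\le t}.$$

It is additive under direct sums. Its coordinates of length one encode the marginal $\operatorname{Tr}_BM$, and hence $\operatorname{Tr}M$.

Every moment vector lies in the real vector space $\mathcal V$ of complex arrays $(v_w)$ that are unchanged by cyclic shifts of $w$ and conjugated by reversal of $w$. We give $\mathcal V$ the inner product $\langle f,v\rangle=\sum_w\bar f_wv_w$, which is real on $\mathcal V$. There are at most $25^t$ words, so

$$\|v\|\le5^t\max_w|v_w|.\tag{2}$$

The key lemma says that positive blocks realize a whole ball of moment vectors around some Markov block. It is proved in Appendix B.

**Lemma 2.2.** *There is an absolute integer constant $K$ with the following property. For every $t\ge2$, there is a positive block $Q$ with $\mathcal I(Q)=0$, of size and trace at most $K^t$. Moreover, for every $v\in\mathcal V$ with $\|v\|\le K^{-t}$, some positive block $P$ of the same size satisfies $\mu(P)=\mu(Q)+v$.*

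**Lemma 2.3.** *For every $t\ge2$, there are positive blocks $M^0,M^1$ of a common size $s\le e^{O(t)}$ and of trace $4s$ such that*

$$\mu(M^0)=\mu(M^1),\qquad\mathcal I(M^0)=0,\qquad\mathcal I(M^1)\ge(1-e^{-t})I_*.$$

*Proof.* We start with two small blocks.

- For qubits, let $N^1=\sum_{j=1}^4\Phi_j\otimes|j\rangle\langle j|$, where the $\Phi_j$ are the four Bell projectors on $AC$. Let $N^0=\mathbb 1/4$, of size $4$.
- For bits, let $N^1=\sum_{x,y\in\{0,1\}}|xy\rangle\langle xy|\otimes|x\oplus y\rangle\langle x\oplus y|$. Let $N^0=\mathbb 1/2$, of size $2$.

In both cases $\mathcal I(N^0)=0$, $\mathcal I(N^1)=I_*$, and $\operatorname{Tr}_BN^0=\operatorname{Tr}_BN^1=\mathbb 1_{AC}$. Every component $N^b_\alpha$ has operator norm at most $1$.

Set $\ell=8(5K)^t$ and

$$v=\ell^3\big(\mu(\ell^{-2}N^0)-\mu(\ell^{-2}N^1)\big).$$

The coordinates of length one vanish. All others have modulus at most $\ell^3\cdot8\ell^{-4}$. By (2), $\|v\|\le K^{-t}$. Take $Q$ and $P$ from Lemma 2.2, and define

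$$M^0=Q\oplus(\ell^{-2}N^0)^{\oplus\ell^3},\qquad M^1=P\oplus(\ell^{-2}N^1)^{\oplus\ell^3}.$$

These blocks have equal moment vectors and a common size $s\le K^t+4\ell^3$. By (1), $\mathcal I(M^0)=0$.

The copies of $\ell^{-2}N^1$ have total trace $4\ell$, while $\operatorname{Tr}P=\operatorname{Tr}Q\le K^t\le4\ell e^{-t}$. Since $\mathcal I(P)\ge0$, equation (1) gives $\mathcal I(M^1)\ge(1-e^{-t})I_*$. Finally, multiply both blocks by the same scalar so that their trace is $4s$. □

For a state $\tau$ on $AC\otimes\mathbb C^D$, let

$$\langle\tau\rangle_m=\mathbb E_U\big[(U\tau U^\dagger)^{\otimes m}\big],$$

where $U$ is a Haar-random unitary acting on $\mathbb C^D$ alone. The next lemma, also proved in Appendix B, hides one block inside a maximally mixed state.

**Lemma 2.4.** *Let $M^0,M^1$ be positive blocks of size $s$ and trace $4s$, with $\mu(M^0)=\mu(M^1)$. For $D\ge s$, let $\tau^b=(M^b\oplus\mathbb 1)/(4D)$, where the identity block has size $D-s$. If $\beta:=16s^4m/D^2\le1/2$, then*

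$$d_{\rm tr}\big(\langle\tau^0\rangle_m,\langle\tau^1\rangle_m\big)\le2\beta^{(t+1)/2}.$$

*Proof of the lower bound in Theorem 1.1.* Let $t=\lceil\sqrt{\log k}\,\rceil$, and take $M^0,M^1,s$ from Lemma 2.3. For large $k$ we have $s\le e^{-t}k$. Put $r=\lfloor(1-e^{-t})k/s\rfloor$. For $0\le i\le r$, define the state

$$\rho_i=\frac1{4k}\Big((M^1)^{\oplus i}\oplus(M^0)^{\oplus(r-i)}\oplus\mathbb 1\Big),$$

where the identity block has size $k-rs$.

**Separation.** Since $rs/k\ge1-2e^{-t}$, equation (1) gives

$$\mathcal I(\rho_0)=0,\qquad\mathcal I(\rho_r)\ge(1-3e^{-t})I_*.\tag{3}$$

Unitaries on $B$ preserve both values.

**Indistinguishability.** The states $\rho_{i-1}$ and $\rho_i$ differ in one block. Group that block with the identity block. Together they have size $D=k-(r-1)s\ge e^{-t}k$. After reordering the basis of $B$,

$$\rho_{i-1}=p\,\tau^0\oplus(1-p)\omega,\qquad\rho_i=p\,\tau^1\oplus(1-p)\omega,$$

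where $p=D/k$ and the state $\omega$ is the same in both.

By Haar invariance, first applying an independent Haar unitary on these $D$ dimensions does not change $\langle\rho_{i-1}\rangle_m$ or $\langle\rho_i\rangle_m$. These two states are therefore the images of $\langle\tau^0\rangle_m$ and $\langle\tau^1\rangle_m$ under a single channel. That channel independently replaces each copy by $\omega$ with probability $1-p$, and then applies a common Haar unitary on $B$.

Let

$$m_0(k)=\Big\lfloor\frac{k^2e^{-6t}}{16s^4}\Big\rfloor\ge k^2e^{-O(\sqrt{\log k})}.$$

With $m=m_0(k)$, we have $\beta\le e^{-4t}$. Lemma 2.4 and the triangle inequality give

$$d_{\rm tr}\big(\langle\rho_0\rangle_m,\langle\rho_r\rangle_m\big)\le2r\,e^{-2t^2}\le\frac2k.\tag{4}$$

**Dependence on $\varepsilon$.** Carry out the construction in dimension $k-1$, and write $m_0=m_0(k-1)$. For large $k$, (3) gives $\mathcal I(\rho_r)\ge\varepsilon_0$. Let $\theta=\varepsilon/\varepsilon_0$, and let $\rho$ be a random rotation of $\rho_0$ or of $\rho_r$. Give the tester copies of

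$$\theta\rho\oplus(1-\theta)\,\mathbb 1_{AC}/4,$$

where the second summand occupies the remaining dimension of $B$. By (1), this state has $\mathcal I=0$ in the first case and $\mathcal I\ge\varepsilon$ in the second.

Preparing $m$ copies consumes $\mathrm{Bin}(m,\theta)$ copies of $\rho$. If $m\le m_0/(10\theta)$, this number exceeds $m_0$ with probability at most $1/10$, independently of $\rho$. By (4), the tester's acceptance probabilities in the two cases then differ by at most $\frac1{10}+\frac2{k-1}<\frac13$.

A correct tester therefore needs more than $\varepsilon_0m_0/(10\varepsilon)$ copies. For large $k$, the factor $\varepsilon_0/10$ is absorbed into $e^{-c_1\sqrt{\log k}}$. □

### 2.3 A $\tilde\Theta(k/\varepsilon+1/\varepsilon^2)$ bound for entropy identity testing

*Proof of Theorem 1.2.* Choose $\delta=\Theta(\varepsilon/\log(k/\varepsilon))$ with $16\delta(2+\log(k/\delta))\le\varepsilon/2$. Let $\sigma'=(1-\delta)\sigma+\delta\mathbb 1/k$ and $\mathcal O=-\log\sigma'$.

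The tester first runs (F2), and rejects if that test does. It then measures $\mathcal O$ on fresh copies, and rejects if the sample mean differs from $\operatorname{Tr}\sigma\mathcal O$ by at least $\varepsilon/4$. The eigenvalues of $\mathcal O$ lie in $[0,\log(k/\delta)]$. Hence $O(\log^2(k/\varepsilon)/\varepsilon^2)$ copies give error less than $\varepsilon/4$ with probability at least $0.9$.

**Completeness.** If $\rho=\sigma$, both tests pass with probability at least $0.8$.

**Soundness.** If $d_{\rm F}(\rho,\sigma)>\delta$, the first test rejects with probability at least $0.9$. Otherwise $d_{\rm F}(\rho,\sigma')\le4\delta$, because $d_{\rm F}(\sigma,\sigma')\le\delta$. By (F3), both relative entropies in

$$S(\rho)-S(\sigma)=\operatorname{Tr}(\rho-\sigma)\mathcal O-d_{\rm KL}(\rho\|\sigma')+d_{\rm KL}(\sigma\|\sigma')$$

lie in $[0,\varepsilon/2]$. Thus $|\operatorname{Tr}(\rho-\sigma)\mathcal O|\ge\varepsilon/2$, and the second test rejects with probability at least $0.9$.

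**Lower bound.** By Pinsker's inequality, the alternatives in (F4) have entropy at most $\log k-2\theta^2$. Taking $\theta=\sqrt{\varepsilon/2}$ gives $\Omega(k/\varepsilon)$; for odd $k$, leave one dimension unused. The term $\Omega(\log^2k/\varepsilon^2)$ holds already for diagonal states [CY24, Lemma 2.7]. □

## 3 Application to testing quantum Bayes nets

We first define the model.

**Definition 3.1.** Let $G$ be a DAG on $n$ qubits with parent sets $\Pi_i$, and let $W_i=\{i\}\cup\Pi_i$. Put

$$S_G(\rho)=\sum_{i=1}^n\big(S(\rho_{W_i})-S(\rho_{\Pi_i})\big).$$

A state $\rho$ is *Markov with respect to $G$* if $S(\rho)=S_G(\rho)$. It is a *degree-$d$ quantum Bayes net* if this holds for some $G$ of in-degree at most $d$.

In any topological order, $S_G(\rho)-S(\rho)$ equals the sum over $i$ of $I(i:\text{earlier non-parents}\mid\Pi_i)$. In particular, $S(\rho)\le S_G(\rho)$ for every state [PH11]. For diagonal states, Definition 3.1 is the usual one.

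**Theorem 3.2.** *Let $1\le d<n$ and $0<\varepsilon\le1$. Given a description of $\sigma$ and*

$$m=O\Big(\frac{2^d\,d\,n\log n\,\log(n/\varepsilon)}{\varepsilon^2}\Big)$$

*copies of a degree-$d$ quantum Bayes net $\rho$ with unknown graph, Algorithm 1 distinguishes $\rho=\sigma$ from $d_{\rm tr}(\rho,\sigma)\ge\varepsilon$ with probability at least $2/3$.*

The analysis uses the following fidelity form of the argument in [Kim14]. It is proved in Appendix C.

**Lemma 3.3.** *If $\rho$ and $\tau$ are both Markov with respect to $G$, then*

$$d_{\rm tr}(\rho,\tau)^2\le2\sum_{i=1}^nh\big(d_{\rm F}(\rho_{W_i},\tau_{W_i})/2\big).$$

Choose $\delta=\Theta(\varepsilon^2/(n\log(n/\varepsilon)))$ with $\delta\le1/4$ and $nh(2\delta)\le\varepsilon^2/8$. Let $\mathcal C_G$ be the set of states $\tau$ that are Markov with respect to $G$ and satisfy $d_{\rm F}(\tau_W,\sigma_W)\le\delta$ for all sets $W$ of $d+1$ qubits.

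---

**Algorithm 1** Identity testing for quantum Bayes nets

**Require:** A description of $\sigma$, $m$ copies of $\rho$, and parameters $d,\varepsilon$.

1. For each set $W$ of $d+1$ qubits, let $\Lambda_W$ be the rejection operator of the test (F2) of $\rho_W$ against $\sigma_W$, amplified by majority vote to error at most $1/(600n^{d+1})$.
2. For each degree-$d$ DAG $G$ such that some $\tau_G\in\mathcal C_G$ has $d_{\rm tr}(\tau_G,\sigma)\ge\varepsilon$, fix a projector $P_G$ with $\operatorname{Tr}P_G(\tau_G-\sigma)\ge\varepsilon$. Let $\Lambda_G$ be the projector onto the event that $P_G$ occurs on at least a fraction $\operatorname{Tr}P_G\sigma+\varepsilon/4$ of the copies.
3. Let $\Lambda$ be the sum of all these operators. Let $\Psi$ project onto the eigenspaces of $\Lambda$ with eigenvalue at least $1/100$.
4. Measure $\{\Psi,\mathbb 1-\Psi\}$ on $\rho^{\otimes m}$. **Return** reject on outcome $\Psi$, and accept otherwise.

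---

*Proof of Theorem 3.2.* Each operator in Line 1 needs $O(2^dd\log n/\delta)$ copies. We also require $e^{-m\varepsilon^2/8}\le1/(600n^{dn})$. The stated $m$ meets both conditions. All operators act on the same $m$ copies, and only Line 4 performs a measurement.

**Completeness.** There are at most $n^{d+1}$ sets and $n^{dn}$ graphs. Applying Hoeffding's inequality to each $\Lambda_G$, we get $\operatorname{Tr}\Lambda\sigma^{\otimes m}\le1/300$. Since $\Psi\preceq100\Lambda$, the rejection probability is at most $1/3$.

**Soundness.** We first show that some summand $\Lambda'$ of $\Lambda$ has $\operatorname{Tr}\Lambda'\rho^{\otimes m}\ge0.99$. If $d_{\rm F}(\rho_W,\sigma_W)>\delta$ for some $W$, take $\Lambda'=\Lambda_W$.

Otherwise $\rho\in\mathcal C_G$ for its own graph $G$, so $\tau_G$ exists. Every family $W_i$ lies in a set of size $d+1$, and hence $d_{\rm F}(\rho_{W_i},(\tau_G)_{W_i})\le4\delta$. Lemma 3.3 gives $d_{\rm tr}(\rho,\tau_G)\le\varepsilon/2$. Thus $\operatorname{Tr}P_G(\rho-\sigma)\ge\varepsilon/2$, and by Hoeffding's inequality we may take $\Lambda'=\Lambda_G$.

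Let $R=(\rho^{\otimes m})^{1/2}$. Since $\Lambda'\preceq\Lambda$, we have $\|\sqrt{\Lambda'}(\mathbb 1-\Psi)\|_{\rm op}\le1/10$. Therefore

$$\sqrt{0.99}\le\|\sqrt{\Lambda'}R\|_2\le\|\Psi R\|_2+\tfrac1{10}.$$

The rejection probability $\|\Psi R\|_2^2$ thus exceeds $2/3$. □

Testing the graph is much more expensive, even when only one edge is in doubt.

**Theorem 3.4.** *For all sufficiently large $d$ and all $n>d$, there are degree-$d$ DAGs $G\subset G^+$, differing in one edge, with the following property. Suppose $\rho$ is promised to be Markov with respect to $G^+$. Deciding whether $\rho$ is Markov with respect to $G$, or is $1/50$-far in trace distance from every such state, requires $4^{d-O(\sqrt d)}$ copies.*

*Proof.* Let $B$ be the first $d-1$ qubits, and let $A$ and $C$ be the next two. Let $G^+$ be the complete DAG on these qubits in this order, with all other vertices isolated. Obtain $G$ by deleting the edge $A\to C$.

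Take the hard states of Theorem 1.1 with $k=2^{d-1}$ and $\varepsilon=\varepsilon_0=1$, and append maximally mixed qubits. All these states are Markov with respect to $G^+$. Those with $\mathcal I=0$ are Markov with respect to $G$.

Now suppose $\mathcal I(\rho_{ABC})\ge1$, and let $\sigma$ be Markov with respect to $G$. Then $\mathcal I(\sigma_{ABC})=0$. The bound in Lemma 2.1 is below $1$ for $x\le1/25$, so $1-F(\rho_{ABC},\sigma_{ABC})^2>1/25$. Hence $d_{\rm tr}(\rho,\sigma)\ge d_{\rm F}(\rho_{ABC},\sigma_{ABC})>1/50$. The lower bound of Section 2.2 now applies. □

## 4 Conclusion and open problems

For quantum states, the cost of an entropy test depends sharply on its null hypothesis. A known reference state permits a nearly quadratic saving in the dimension over tomography. Conditional independence permits no polynomial saving, even between two classical bits.

**Future directions.** Apart from logarithms, the bounds in Theorem 1.1 differ by a factor $e^{O(\sqrt{\log k})}$, which we have not removed. We have also not determined the dependence on $\dim A$ and $\dim C$ when these grow. Finally, Algorithm 1 ranges over all graphs, and we do not know a time-efficient tester with the same number of copies.

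## A Deferred proof from Section 2.1

*Proof of Lemma 2.1.* As in [AF04], we decompose one state as a mixture in two ways. For any mixture $\omega=p\rho_1+(1-p)\rho_2$,

$$\mathcal I(\omega)-p\,\mathcal I(\rho_1)-(1-p)\mathcal I(\rho_2)=(\chi_{AB}-\chi_B)-(\chi_{ABC}-\chi_{BC}),\tag{5}$$

where subscripts indicate marginals. Both brackets lie in $[0,\chi_{ABC}]$, so (5) has absolute value at most $\chi_{ABC}$.

By Uhlmann's theorem, $\sigma$ and $\rho$ have purifications $\psi$ and $\phi_+=\sqrt{1-x}\,\psi+\sqrt x\,\xi$, where $\xi$ is a unit vector orthogonal to $\psi$. Put $\phi_-=\sqrt{1-x}\,\psi-\sqrt x\,\xi$. Then

$$\tfrac12\phi_+\phi_+^\dagger+\tfrac12\phi_-\phi_-^\dagger=(1-x)\psi\psi^\dagger+x\,\xi\xi^\dagger.$$

Both mixtures have Holevo quantity $h(x)$. After tracing out the purifying system, they give two decompositions of a state $\omega$, each with $\chi_{ABC}\le h(x)$.

Apply (5) to each, using $0\le\mathcal I\le2\log2$ and $\mathcal I(\sigma)=0$. This yields

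$$\tfrac12\mathcal I(\rho)-h(x)\le\mathcal I(\omega)\le2x\log2+h(x).\qquad\square$$

## B Proofs of the lower bound lemmas

*Proof of Lemma 2.2.* We construct $Q$, bound the derivative of $\mu$ at $Q$ from below, and then solve for $P$.

**Step 1: the Markov block.** Let $\mathcal F$ have an orthonormal basis $e_{\mathbf a}$ indexed by the strings $\mathbf a$ over $\mathcal L$ of lengths $0,\dots,t-1$. For $a\in\mathcal L$, let $T_a$ prepend the letter $a$. That is, $T_ae_{\mathbf a}=e_{a\mathbf a}$ if $|\mathbf a|<t-1$, and $T_ae_{\mathbf a}=0$ otherwise. Then $\|T_a\|_{\rm op}\le1$.

Define $L_a=T_a+T_a^\dagger$ for $a\ne\mathbb 1$, and $L_{\mathbb 1}=T_{\mathbb 1}+T_{\mathbb 1}^\dagger+9\cdot\mathbb 1$. Each of the at most four operators $a\otimes(T_a+T_a^\dagger)$ has norm at most $2$. Hence

$$L:=\sum_{a\in\mathcal L}a\otimes L_a\succeq\mathbb 1.$$

Let $R$ be the block on $B=B_1B_2=\mathcal F\otimes\mathcal F$ with components $R_{(a,c)}=L_a\otimes L_c$. It equals $L_{AB_1}\otimes L_{CB_2}$, so $R\succeq\mathbb 1$ and $\mathcal I(R)=0$. Set

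$$Q=\bigoplus_{i=1}^t\frac it\,R.$$

Then $\mathcal I(Q)=0$, $Q\succeq\mathbb 1/t$ and $\|Q_\alpha\|_{\rm op}\le121$. The size of $Q$ is at most $t16^t$, and its trace is at most $484\,t16^t$.

**Step 2: no polynomial nearly vanishes at $Q$.** Let $g=\sum_{|u|<t}g_uu$ be a noncommutative polynomial with complex coefficients, possibly with a constant term. Write $g(M)=\sum_ug_uM_u$. We claim that

$$\max_u|g_u|\le(4e)^t\,\|g(Q)\|_{\rm op}.\tag{6}$$

Identify a word $u$ of length $j$ with its two strings $(\mathbf a,\mathbf c)$, and put $e_u=e_{\mathbf a}\otimes e_{\mathbf c}$. Let $e_\varnothing$ be this vector for the empty word. A product of $j$ operators $L_a$ reaches length $j$ from the empty string only by using $T_a$ in every factor. So for $|u'|=j$,

$$\langle e_u,R_{u'}e_\varnothing\rangle=\mathbf 1[u'=u].$$

It follows that $g_u$ is the coefficient of $z^j$ in the polynomial $q(z)=\langle e_u,g(zR)e_\varnothing\rangle$. This polynomial has degree less than $t$, and $|q(i/t)|\le\|g(Q)\|_{\rm op}$ for $1\le i\le t$.

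The Lagrange basis polynomials for these nodes are $\prod_{l\ne i}(tz-l)/(i-l)$. The absolute values of all their coefficients sum to at most

$$\sum_{i=1}^t\frac{(2t)^{t-1}}{(i-1)!\,(t-i)!}=4^{t-1}\frac{t^t}{t!}\le(4e)^t.$$

This proves (6).

**Step 3: the derivative is onto.** Give the blocks of the same size as $Q$ the inner product $\sum_\alpha\operatorname{Tr}E_\alpha E'_\alpha$, with norm $\|E\|$. Let $J$ be the derivative of $\mu$ at $Q$. It is a real linear map into $\mathcal V$. For $f\in\mathcal V$, cyclic invariance gives

$$\langle f,JE\rangle=\sum_\alpha\operatorname{Tr}\big(E_\alpha\,g^\alpha(Q)\big),\qquad g^\alpha=\sum_{|u|<t}(|u|+1)\,\bar f_{\alpha u}\,u.$$

The left side is real for all Hermitian $E_\alpha$, so each $g^\alpha(Q)$ is Hermitian. Hence $J^*f$ is the block with components $g^\alpha(Q)$. By (6) and (2),

$$\|J^*f\|\ge(4e)^{-t}\max_w|f_w|\ge(20e)^{-t}\|f\|.$$

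Thus $J$ has the right inverse $J^+=J^*(JJ^*)^{-1}$, whose norm is at most $(20e)^t$.

**Step 4: solving the moment equations.** Let $\Gamma=1210^t$, so that $\|J^+\|\le\Gamma$. Define

$$\operatorname{Rem}(E)=\mu(Q+E)-\mu(Q)-JE\in\mathcal V.$$

Each coordinate is a sum of at most $2^t$ traces, each containing at least two factors from $E$. When $\|E\|\le1$, Hölder's inequality bounds each trace by $121^t\|E\|^2$. By (2), $\|\operatorname{Rem}(E)\|\le\Gamma\|E\|^2$.

Suppose $\|v\|\le\Gamma^{-5}$. On the ball $\{y\in\mathcal V:\|y\|\le\Gamma^{-4}\}$, consider the continuous map

$$y\mapsto v-\operatorname{Rem}(J^+y).$$

Since $\|J^+y\|\le\Gamma^{-3}$, its values have norm at most $2\Gamma^{-5}\le\Gamma^{-4}$. By Brouwer's theorem it has a fixed point $y$. With $E=J^+y$ and $P=Q+E$, we obtain

$$\mu(P)=\mu(Q)+y+\operatorname{Rem}(E)=\mu(Q)+v.$$

Finally, $\|E\|_{\rm op}\le\sum_\alpha\|E_\alpha\|_{\rm op}\le4\Gamma^{-3}<1/t$, so $P$ is positive. The lemma holds with $K=1210^5$. □

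*Proof of Lemma 2.4.* Write $\tau^b=(\mathbb 1+H^b)/(4D)$, where $H^b=(M^b-\mathbb 1)\oplus0$. Then $\operatorname{Tr}H^b=0$ and $\|H^b\|_{\rm op}\le4s$. Since $M^0$ and $M^1$ have the same size and moments, $\mu(H^0)=\mu(H^1)$. Put

$$\bar H^b_j=\mathbb E_U\big[(UH^bU^\dagger)^{\otimes j}\big].$$

**Low degrees cancel.** By Schur–Weyl duality, averaging over conjugation by $U^{\otimes j}$ is the orthogonal projection onto the span of the permutation operators on $(\mathbb C^D)^{\otimes j}$. The inner product of $H^b_{\alpha_1}\otimes\cdots\otimes H^b_{\alpha_j}$ with a permutation operator is a product of traces of words of length at most $j$. For $j\le t$, these do not depend on $b$. Summing over $\alpha_1,\dots,\alpha_j$ with their factors on $AC$, we get $\bar H^0_j=\bar H^1_j$ for $j\le t$.

**High degrees are small.** For a Hermitian operator $Y$ on a space of dimension $N$, write $\|Y\|_\circ^2=\operatorname{Tr}(Y^2)/N$. By Haar invariance,

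$$\|\bar H^b_j\|_\circ^2=\mathbb E_U\Big[\Big(\frac{\operatorname{Tr}(H^bUH^bU^\dagger)}{4D}\Big)^j\Big].$$

Only the top-left $s\times s$ corner of $U$ enters the trace. Since $\dim AC=4$,

$$|\operatorname{Tr}(H^bUH^bU^\dagger)|\le(4s)^2\cdot4\sum_{x,y\le s}|U_{xy}|^2.$$

Each entry of a Haar unitary satisfies

$$\mathbb E|U_{xy}|^{2j}=\frac{j!}{D(D+1)\cdots(D+j-1)}\le\frac{j!}{D^j}.$$

Minkowski's inequality now gives

$$\|\bar H^b_j\|_\circ^2\le j!\,\big(16s^4/D^2\big)^j.\tag{7}$$

**Summing the expansion.** Expand $(\mathbb 1+UH^bU^\dagger)^{\otimes m}$ according to the set of copies carrying a factor $UH^bU^\dagger$. Terms with different sets are orthogonal, even for different $b$ and $U$, because $\operatorname{Tr}H^b=0$. Using $\|Y\|_1/N\le\|Y\|_\circ$ and then (7),

$$\big\|\langle\tau^0\rangle_m-\langle\tau^1\rangle_m\big\|_1^2\le\sum_{j>t}\binom mj\|\bar H^0_j-\bar H^1_j\|_\circ^2\le4\sum_{j>t}\beta^j\le8\beta^{t+1}.$$

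Taking square roots and halving proves the lemma. □

## C Deferred proof from Section 3

*Proof of Lemma 3.3.* Let $\omega=(\rho+\tau)/2$. Let $\chi$ be the Holevo quantity of this mixture, and $\chi_W$ that of its marginal on $W$. We have $S(\omega)\le S_G(\omega)$, with equality for $\rho$ and $\tau$. Hence

$$\chi\le\sum_i(\chi_{W_i}-\chi_{\Pi_i})\le\sum_i\chi_{W_i}.$$

By the quantum Pinsker inequality,

$$\chi=\tfrac12d_{\rm KL}(\rho\|\omega)+\tfrac12d_{\rm KL}(\tau\|\omega)\ge\tfrac12d_{\rm tr}(\rho,\tau)^2.$$

Finally, choose purifications of $\rho_W$ and $\tau_W$ with overlap $F=F(\rho_W,\tau_W)$. Their equal mixture has eigenvalues $(1\pm F)/2$. Monotonicity of the Holevo quantity gives $\chi_W\le h(d_{\rm F}(\rho_W,\tau_W)/2)$, which completes the proof. □
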